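\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eff}{\operatorname{eff}}
\allowdisplaybreaks[1]

\begin{document}
\title{Predicting the finite-time ruin of a surplus\\ with a long memory via Krein strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound Poisson surplus with long-range dependent claims can be approximated by a drifted fractional Brownian motion. We ask whether this approximation remains valid for the finite-time ruin probability \emph{given the past record}. We find all subsequential limits when the claims are a square integrable, strictly increasing function of a stationary Gaussian sequence with regularly varying covariance and Hurst index $H>1/2$. In the limit, observing the surplus on $[0,T_0]$ amounts to observing the fractional Brownian motion on $[-a,T_0+a]$, where $a\in[0,\infty]$ is given explicitly by the partial autocorrelations. This yields a necessary and sufficient condition for the validity of the approximation. We have $a=0$ for fractional Gaussian noise, but every value of $a$ occurs. The value $a=\infty$, for which ruin is asymptotically predictable without error, occurs even for purely nondeterministic sequences whose covariance is within an arbitrarily small relative error of that of fractional Gaussian noise at every lag.
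\end{abstract}

\section{Introduction}
Classical ruin theory describes an insurance surplus by a linear premium income minus a Poisson sum of independent claims. To introduce a long memory, let $(\xi_i)_{i\in\mathbb Z}$ be a centered stationary Gaussian sequence with covariance $r$, where $r(0)=1$ and
\begin{equation}\tag{M}\label{M}
r(k)\sim k^{2H-2}L(k)\quad(k\to\infty),\qquad \tfrac12<H<1,
\end{equation}
for a slowly varying function $L$. Let the claims be $U_i=G(\xi_i)$, where $G:\R\to(0,\infty)$ is strictly increasing and $\E[U_1^2]<\infty$. Exponential and lognormal claims are examples. Put $\sigma=\E[\xi_1U_1]>0$ and $\eta_n^2=\Var(\xi_1+\dots+\xi_n)$, and consider the normalized surplus
\begin{equation}\label{surplus}
X^n_t=u+\sigma\theta t-\frac1{\eta_n}\Big(\sum_{i=1}^{N^n_t}U_i-nt\,\E[U_1]\Big),
\end{equation}
where $u,\theta>0$ and $N^n$ is a Poisson process of intensity $n$, independent of $\xi$. By Taqqu \cite{Taqqu} and Michna \cite{Michna}, $X^n$ converges weakly to
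\begin{equation}\label{limit}
X_t=u+\sigma\theta t-\sigma W^H_t,
\end{equation}
where $W^H$ is a fractional Brownian motion. On this basis, Nakamura and Shimizu \cite{NS} adopt \eqref{limit} as a surplus model. They estimate $\sigma$ from a record on $[0,T_0]$ and insert the estimate into the unconditional ruin probability.

Under a long memory, the record also carries information on the coming claims. For $T_0,T\in(0,\infty)$ and $I=[T_0,T_0+T]$, the probability that concerns the insurer at time $T_0$ is
\[
\Psi_n:=\PP\Big(\inf_{t\in I}X^n_t<0\ \Big|\ X^n_s,\ 0\le s\le T_0\Big).
\]
Does the model \eqref{limit} approximate $\Psi_n$, and if not, what does? Weak convergence gives no answer, since it does not preserve conditional laws; see Aldous \cite{Aldous}.

Earlier works treat the two sides of this question separately. The prediction law of $W^H$ is known from Gripenberg and Norros \cite{GN} and Sottinen and Viitasaari \cite{SV}. For long memory sequences, Inoue \cite{Inoue} and Chigansky and Kleptsyna \cite{CK} obtain sharp asymptotics of the one-step prediction error from a finite past, under structural assumptions on the moving average coefficients or the spectral density. Gonz\'alez Casanova and Igelbrink \cite{GI} pass from one particular discrete model to $W^H$ conditioned on its infinite past. We are not aware of a description of the possible limits for a finite record and a horizon of comparable length.

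We give such a description with no assumption on $\xi$ beyond \eqref{M}. Take $W^H$ two-sided and put
\[
\mathcal G_a:=\sigma(W^H_s:-a\le s\le T_0+a),\qquad
\Psi^{(a)}:=\PP\Big(\inf_{t\in I}X_t<0\ \Big|\ \mathcal G_a\Big),\qquad a\in[0,\infty].
\]
Let $\alpha_j$ be the partial autocorrelation of $\xi$ at lag $j$. We define the \emph{effective length} of $N$ consecutive observations by
\begin{equation}\label{ell}
\ell_N:=2\Big(H(1-H)\sum_{k=0}^{N-1}\beta_k\sum_{k=0}^{N-1}\beta_k^{-1}\Big)^{1/2},
\qquad \beta_k:=\prod_{j=1}^k\frac{1-\alpha_j}{1+\alpha_j}.
\end{equation}
We prove that $\liminf\ell_N/N\ge1$ and that
\[
\frac{\ell_N}{N}\to\kappa\in[1,\infty]\quad\Longrightarrow\quad
\Psi_n\xrightarrow{d}\Psi^{(a)},\qquad a=\frac{(\kappa-1)T_0}{2}.
\]
In general, every subsequential limit is a mixture of these laws. Thus the approximation can fail in only one way: the individual claims reveal a stretch of the future of $W^H$ exactly, together with an equally long stretch before the record began. All values of $a$ occur under \eqref{M}, and pure nondeterminism of the claims does not exclude even $a=\infty$.

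The proof uses Krein's strings, whose role in prediction is explained by Dym and McKean \cite{DM}, and Kasahara's continuity theorem \cite{Kasahara}. One intermediate step, the convergence of reproducing kernels in Lemma \ref{scaling}(2), is a form of the universality limits of Eichinger, Luki\'c and Simanek \cite{ELS} and Eichinger, Luki\'c and Woracek \cite{ELW}. The idea of reading the correct scale from the kernel, and not from the degree, is also found there. We include a proof of that step in the normalization we need. Our contribution is the limit theorem for conditional laws, the resulting criteria for ruin, and the examples under \eqref{M}.

Section 2 collects notation and the known results that we use. Section 3 states the limit theorem for the predictors and derives the limits of $\Psi_n$ from it. That theorem is proved in Section 4, and Section 5 studies the growth of $\ell_N$.

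\section{Preliminaries}
\subsection{Notation}
\begin{itemize}
\item We write $c,C$ for positive constants that may change from line to line, and $f\lesssim g$ for $f\le Cg$. Limits in $n$ may always be taken along a subsequence.
\item $\mathcal D[0,t]$ is the Skorokhod space, and $[t]$ is the integer part of $t$.
\item $S^n$ is the linear interpolation of $S^n_{k/n}=\eta_n^{-1}(\xi_1+\dots+\xi_k)$, $k\ge0$.
\item $\mu$ is the spectral measure of $\xi$ on $[-\pi,\pi)$, so that $r(k)=\int e^{ik\lambda}\mu(d\lambda)$.
\item $v_N=\min\{\Var(\sum_{k=1}^Nc_k\xi_k):\sum c_k=1\}$. The efficiency of the sample mean relative to the best linear unbiased estimator is $\eff_N=N^2v_N/\eta_N^2$.
\item $\mathcal T_N$ is the space of functions $e^{-i(N-1)\lambda/2}P(e^{i\lambda})$, with $P$ a complex polynomial of degree less than $N$, under the norm of $L^2(\mu)$. Its reproducing kernel is $K_N(\lambda,\omega)$, $\lambda,\omega\in\mathbb C$. Note that $\mathcal T_N\subset\mathcal T_{N+2}$ and $K_N(0,0)=1/v_N$.
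\end{itemize}
The results on $\xi$ alone need only the assumption
\begin{equation}\tag{V}\label{V}
\eta_n^2\text{ is regularly varying with index }2H,\qquad 0<H<1,
\end{equation}
which follows from \eqref{M}. Under \eqref{V}, the covariance of $S^n$ converges to that of $W^H$. Also $\mu$ has infinite support, since otherwise $\eta_n^2=\mu(\{0\})n^2+O(1)$. Hence $|\alpha_j|<1$, and $\ell_N$ and $K_N$ are well defined. The sequence $\ell_N$ is increasing. For Karamata's theorem and Potter's bounds we refer to \cite{BGT}.

\subsection{Krein strings}
\subsubsection{The string of an impedance}
We call $h:(0,\infty)\to(0,\infty)$ an \emph{impedance} if $h$ and $1/h$ are integrable on bounded intervals. Its \emph{string} is the mass function $m$ defined by
\[
x(t)=\int_0^t\frac{dv}{h(v)},\qquad m(x(t))=\int_0^th(v)\,dv,
\]
with $m=\infty$ on $[x(\infty),\infty)$. For $\lambda\in\mathbb C$, let $A(t,\lambda)$ and $B(t,\lambda)$ solve
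\begin{equation}\label{system}
\partial_tA=-\lambda B/h,\qquad \partial_tB=\lambda hA,\qquad A(0,\lambda)=1,\quad B(0,\lambda)=0.
\end{equation}
In the variable $x=x(t)$, Picard iteration gives
\begin{equation}\label{picard}
A=\sum_{k\ge0}(-\lambda^2)^kb_k(x),\qquad B=\lambda\int_0^xA\,dm,\qquad
b_k(x)=\int_0^x\!\!\int_0^{x'}b_{k-1}\,dm\,dx'\le\frac{(xm(x))^k}{(k!)^2},
\end{equation}
where $b_0=1$.

For $s>0$, let $\phi$ and $\psi$ solve $\frac{d}{dm}\frac{d}{dx}y=s^2y$ with $(\phi,\phi')(0)=(1,0)$ and $(\psi,\psi')(0)=(0,1)$, where the prime denotes $d/dx$. The \emph{characteristic function} of the string is $q(s)=\lim_{x\uparrow x(\infty)}\psi(x)/\phi(x)$. By Krein's theorem $q$ determines $m$, and the dependence is continuous.

\begin{proposition}[Kasahara \cite{Kasahara}; see also Kotani and Watanabe \cite{KW}]\label{kas}
Let $m_n,m$ be strings with characteristic functions $q_n,q$. If $q_n(s)\to q(s)$ for every $s>0$, then $m_n\to m$ at every continuity point of $m$.
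\end{proposition}

\subsubsection{The string of the fractional Brownian motion}
The map $W^H_t-W^H_s\mapsto\int_s^te^{i\lambda v}dv$ extends to an isometry into $L^2(\mu_H)$, where
\[
\mu_H(d\lambda)=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}|\lambda|^{1-2H}d\lambda,\qquad\lambda\in\R.
\]
Consider the impedance
\[
h_H(t)=\gamma_Ht^{1-2H},\qquad \gamma_H=\frac{2^{2H-1}\Gamma(H)}{\Gamma(1-H)\Gamma(2H+1)}.
\]
Its string $m_H$ is a positive multiple of $x^{(1-H)/H}$, and
\begin{equation}\label{xmH}
x_H(t)\,m_H(x_H(t))=\frac{t^2}{4H(1-H)}.
\end{equation}
The equations above are solved by Bessel functions:
\begin{gather}
A_H=\Gamma(1-H)(\lambda t/2)^HJ_{-H}(\lambda t),\qquad
B_H=h_H(t)\,\Gamma(1-H)(\lambda t/2)^HJ_{1-H}(\lambda t),\notag\\
q_H(s)=\Gamma(2H+1)s^{-2H}=2\int_\R\frac{\mu_H(d\lambda)}{s^2+\lambda^2}.\label{qH}
\end{gather}
We state the next result for an interval centered at the origin.

\begin{proposition}[Dzhaparidze and van Zanten \cite{DZ}]\label{dz}
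For $0<\tau<\infty$, let $\mathcal L_\tau$ be the closed span in $L^2(\mu_H)$ of the functions $\int_s^te^{i\lambda v}dv$ with $s,t\in[-\tau,\tau]$. Then $\mathcal L_\tau$ is a Hilbert space of entire functions with reproducing kernel
\[
K^H_\tau(\lambda,\omega)=2\,\frac{B_H(\tau,\lambda)A_H(\tau,\bar\omega)-A_H(\tau,\lambda)B_H(\tau,\bar\omega)}{\lambda-\bar\omega}.
\]
\end{proposition}
The duplication formula and the growth of the modified Bessel functions give
\begin{equation}\label{Kvalues}
K^H_\tau(0,0)=\frac{(2\tau)^{2-2H}}{e_H},\qquad
\lim_{s\to\infty}\frac{\log K^H_\tau(is,is)}{s}=2\tau,
\end{equation}
where $e_H=2H\,\Gamma(H+\frac12)\Gamma(3-2H)/\Gamma(\frac32-H)$. This constant is the limit of $\eff_N$ found by Adenstedt \cite{Adenstedt} for regular spectral densities.

\subsection{Orthogonal polynomials}
Let $p_k$ be the orthonormal polynomials of $\mu$ on the unit circle, with positive leading coefficients. They are real, and we put $p_k^*(z)=z^kp_k(1/z)$. The Szeg\H{o} recursion and the Christoffel--Darboux formula read
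\begin{gather}
p_k=\frac{zp_{k-1}-\alpha_kp^*_{k-1}}{\sqrt{1-\alpha_k^2}},\qquad
p_k^*=\frac{p^*_{k-1}-\alpha_kzp_{k-1}}{\sqrt{1-\alpha_k^2}},\qquad p_0=1,\label{szego}\\
\sum_{k<N}p_k(z)\overline{p_k(w)}=\frac{p_N^*(z)\overline{p_N^*(w)}-p_N(z)\overline{p_N(w)}}{1-z\bar w}.\label{cd}
\end{gather}
If $\tilde p_k$ is defined by \eqref{szego} with $-\alpha_k$ in place of $\alpha_k$, then
\begin{equation}\label{cara}
\lim_{k\to\infty}\frac{\tilde p_k^*(z)}{p_k^*(z)}=1+2\sum_{j\ge1}r(j)z^j\qquad(|z|<1).
\end{equation}
For these three facts, see Simon \cite[Sections 1.5, 2.2 and 3.2]{Simon}.

\section{Prediction problems}
\subsection{Prediction of $S^n$}
The following theorem is proved in Section 4.

\begin{theorem}\label{gauss}
Assume \eqref{V}.
\begin{itemize}
\item[(1)] As $N\to\infty$, we have $\liminf\ell_N/N\ge1$ and $\eff_N=e_H(N/\ell_N)^{2-2H}+o(1)$.
\item[(2)] Let $N=N(n)$ satisfy $N/n\to T_0$ and $(\ell_N-N)/(2n)\to a\in[0,\infty]$. Then, in the sense of finite-dimensional distributions,
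\[
\big(S^n_t,\ \E[S^n_t\mid\xi_1,\dots,\xi_N]\big)_{t\ge0}\longrightarrow
\big(W^H_t,\ \E[W^H_t\mid\mathcal G_a]\big)_{t\ge0}.
\]
\end{itemize}
\end{theorem}

\subsection{The limits of $\Psi_n$}
Let $\nu_n=N^n_{T_0}$ be the number of observed claims, and put $a_n=(\ell_{\nu_n}-\nu_n)^+/(2n)$. Since $[0,\infty]$ is compact, every subsequence of $(a_n)$ has a further subsequence that converges in law. The next theorem therefore describes all limits of $\Psi_n$.

\begin{theorem}\label{ruin}
Consider the model \eqref{surplus} under \eqref{M}. Suppose that $a_n\xrightarrow{d}a^*$ in $[0,\infty]$ along a subsequence, and take $a^*$ independent of $W^H$. Then, along this subsequence,
\[
(X^n,\Psi_n)\xrightarrow{d}(X,\Psi^{(a^*)})\quad\text{in }\mathcal D[0,T_0+T]\times[0,1].
\]
If $\ell_N/N\to\kappa\in[1,\infty]$, this holds for the whole sequence with $a^*=(\kappa-1)T_0/2$.
\end{theorem}

\begin{proof}
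Put $Y^n_t=u+\sigma\theta t-\sigma S^n_t$. We first replace $X^n$ by $Y^n$, using the reduction argument of \cite{Taqqu}. Fix $H'\in(\frac12,H)$. Potter's bounds give, on bounded time intervals,
\begin{equation}\label{kolm}
\Var(S^n_t-S^n_s)\lesssim|t-s|^{2H'},
\end{equation}
so $(S^n)$ is tight in the space of continuous functions. The variables $Z_i=U_i-\E[U_1]-\sigma\xi_i$ have Hermite rank at least two. Hence $|\Cov(Z_0,Z_k)|\lesssim r(k)^2$ and $\Var(Z_1+\dots+Z_k)=o(\eta_k^2)$. Their interpolated partial sums, divided by $\eta_n$, thus satisfy \eqref{kolm} and tend to zero locally uniformly in probability. Moreover $\sup_{t\le T_0+T}|N^n_t-nt|=O_{\PP}(\sqrt n)$ and $\sqrt n=o(\eta_n)$. It follows that
\[
\sup_{t\le T_0+T}|X^n_t-Y^n_t|\to0\quad\text{in probability}.
\]
Next, $\Cov(W^H_t,W^H_{T_0})>0$ on $I$. Given the part of $W^H$ independent of $W^H_{T_0}$, the minimum of $X$ over $I$ is therefore strictly decreasing in $W^H_{T_0}$, and
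\begin{equation}\label{noatom}
\PP\big(\min_IX=0\big)=0.
\end{equation}
Consequently, the symmetric difference of $\{\inf_IX^n<0\}$ and $\{\min_IY^n<0\}$ has probability tending to zero.

Since $G$ is positive and injective, the record generates the same $\sigma$-algebra as $(N^n_t)_{t\le T_0}$ together with $\xi_1,\dots,\xi_{\nu_n}$. Put $\Psi_{n,N}=\PP(\min_IY^n<0\mid\xi_1,\dots,\xi_N)$. By the independence of $N^n$ and $\xi$, we obtain
\begin{equation}\label{reduce}
\E|\Psi_n-\Psi_{n,\nu_n}|\to0.
\end{equation}

Now let $N=N(n)$ be deterministic and as in Theorem \ref{gauss}(2). Write $S^n=M^n+R^n$ with $M^n=\E[S^n\mid\xi_1,\dots,\xi_N]$. Then $R^n$ is independent of $\xi_1,\dots,\xi_N$, and both terms satisfy \eqref{kolm}. By Theorem \ref{gauss}, $(M^n,R^n)$ converges weakly in $C[0,T_0+T]^2$ to $(M,R)$, where $M=\E[W^H\mid\mathcal G_a]$ and $R=W^H-M$. We have $\Psi_{n,N}=\Phi_n(M^n)$ and $\Psi^{(a)}=\Phi(M)$, where
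\[
\Phi_n(y)=\PP\Big(\min_{t\in I}\big(u+\sigma\theta t-\sigma y_t-\sigma R^n_t\big)<0\Big)
\]
and $\Phi$ is defined with $R$ in place of $R^n$. By \eqref{noatom} and Fubini's theorem, the minimum defining $\Phi(y)$ has no atom at zero for almost every $y$ under the law of $M$. For such $y$, uniform convergence $y^n\to y$ implies $\Phi_n(y^n)\to\Phi(y)$. The extended continuous mapping theorem gives
\begin{equation}\label{fixedN}
(Y^n,\Psi_{n,N})\xrightarrow{d}(X,\Psi^{(a)}).
\end{equation}

Finally, by Skorokhod's representation we may assume that $(\nu_n/n,a_n)\to(T_0,a^*)$ almost surely, with $(\nu_n)$ independent of $\xi$. By Theorem \ref{gauss}(1), $(\ell_{\nu_n}-\nu_n)/(2n)\to a^*$ as well. We apply \eqref{fixedN} conditionally on $(\nu_n)$ and conclude by bounded convergence and \eqref{reduce}.
\end{proof}

\begin{corollary}\label{iff}
Consider the model \eqref{surplus} under \eqref{M}.
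\begin{itemize}
\item[(1)] The statements $\Psi_n\xrightarrow{d}\Psi^{(0)}$, $\ \ell_N/N\to1$ and $\eff_N\to e_H$ are equivalent.
\item[(2)] $\E\big|\Psi_n-1_{\{\inf_IX^n<0\}}\big|\to0$ if and only if $\liminf\ell_N/N\ge1+2T/T_0$.
\end{itemize}
\end{corollary}

\begin{proof}
Given its increments on a bounded interval, the increments of $W^H$ on a following bounded interval have full support among the continuous paths starting at zero; see Guasoni, R\'asonyi and Schachermayer \cite{GRS}. Hence, for $a<T$,
\begin{equation}\label{cfs}
0<\Psi^{(a)}<1\quad\text{a.s.\ on }\Big\{\min_{[T_0,T_0+a]}X>0\Big\},
\end{equation}
and this event has positive probability.

For $a>0$, we have $\Psi^{(a)}=1>\Psi^{(0)}$ a.s.\ on $\{X_{T_0}>0>X_{T_0+a\wedge T}\}$. Therefore
\[
\E[(\Psi^{(a)})^2]-\E[(\Psi^{(0)})^2]=\E[(\Psi^{(a)}-\Psi^{(0)})^2]>0.
\]
By Theorem \ref{ruin}, $\Psi_n\xrightarrow{d}\Psi^{(0)}$ holds exactly when every limit $a^*$ vanishes a.s. Next, the expectation in (2) equals $2\E[\Psi_n(1-\Psi_n)]$, and $\Psi^{(a)}$ is an indicator for $a\ge T$. By \eqref{cfs}, this expectation tends to zero exactly when every limit satisfies $a^*\ge T$ a.s.

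It remains to pass between $a_n$ and $\ell_N$. The stated conditions on $\ell_N$ imply those on $a^*$, because $\nu_n/n\to T_0$. Conversely, let $0<\varepsilon<1$ and $n_\pm=[(1\pm\varepsilon)N/T_0]$. Then $\ell_{\nu_{n_-}}\le\ell_N\le\ell_{\nu_{n_+}}$ with probability tending to one, and we let $N\to\infty$ and $\varepsilon\downarrow0$. The equivalence with $\eff_N\to e_H$ follows from Theorem \ref{gauss}(1).
\end{proof}

\begin{remark}
Suppose that $\ell_N/N\to\kappa>1$, and let $a=(\kappa-1)T_0/2$. For every bounded continuous $g$ on $\mathcal D[0,T_0]$, Theorem \ref{ruin} gives
\[
\E[(\Psi_n-g(X^n))^2]\to\E[(\Psi^{(a)}-\Psi^{(0)})^2]+\E[(\Psi^{(0)}-g(X))^2]>0.
\]
The additional information thus lies in the exact claim sizes, and no fixed continuous functional of the path recovers it. We make no assertion about rounded claims.
\end{remark}

\section{Convergence of the predictors}
Assume \eqref{V}. We attach to $\xi$ the impedance
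\[
h(t)=\beta_k\qquad\big(k/2\le t<(k+1)/2\big),
\]
and write $x,m,A,B,q$ for the associated objects. By \eqref{ell},
\begin{equation}\label{xm}
x(N/2)\,m(x(N/2))=\frac{(\ell_N/2)^2}{4H(1-H)},
\end{equation}
which should be compared with \eqref{xmH}.

\begin{lemma}\label{dict}
Let $\tilde\mu$ be the $2\pi$-periodic extension of $\mu$ to $\R$. For $N\ge1$ and $s,y>0$,
\begin{align}
K_N(\lambda,\omega)&=\frac{B(\frac N2,\lambda)A(\frac N2,\bar\omega)-A(\frac N2,\lambda)B(\frac N2,\bar\omega)}{\sin((\lambda-\bar\omega)/2)},\label{kernel}\\
q(s)&=2\int_\R\frac{\tilde\mu(d\lambda)}{s^2+\lambda^2}=\frac{4\sinh^2(s/2)}{s}\sum_{k\ge1}\eta_k^2e^{-ks},\label{weyl}\\
K_N(iy,iy)&\le y^{-2}\exp\Big(\frac{2y\ell_N}{\sqrt{H(1-H)}}\Big).\label{growth}
\end{align}
\end{lemma}

\begin{proof}
Put $E_\pm=\sqrt hA\pm iB/\sqrt h$. Where $h$ is constant, \eqref{system} gives $\partial_tE_\pm=\pm i\lambda E_\pm$. At $t=k/2$, the function $\sqrt h$ is multiplied by $(1-\alpha_k)/\sqrt{1-\alpha_k^2}$, so $E_\pm$ is replaced by $(E_\pm-\alpha_kE_\mp)/\sqrt{1-\alpha_k^2}$. Induction with \eqref{szego} yields
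\[
E_+(k/2,\lambda)=e^{-ik\lambda/2}p_k(e^{i\lambda}),\qquad
E_-(k/2,\lambda)=e^{-ik\lambda/2}p_k^*(e^{i\lambda}).
\]
Substitution into \eqref{cd} gives \eqref{kernel}.

Replacing $\alpha_k$ by $-\alpha_k$ replaces $h$ by $1/h$. Let $(\tilde A,\tilde B)$ be the corresponding solution of \eqref{system}. At $\lambda=is$ we have $A=\phi$, $-iB=\phi'/s$, $\tilde A=\psi'$ and $-i\tilde B=s\psi$. Thus, at $t=k/2$,
\[
\frac1s\,\frac{\tilde p_k^*(e^{-s})}{p_k^*(e^{-s})}=\frac{\psi'+sh\psi}{\phi'+sh\phi}.
\]
The right side lies between $\psi/\phi$ and $\psi'/\phi'$, which differ by $1/(\phi\phi')$. Since
\[
\partial_t(\phi\phi')=(\phi')^2/h+s^2h\phi^2\ge2s\phi\phi',
\]
this difference tends to zero. By \eqref{cara}, $sq(s)=\sum_{j\in\mathbb Z}r(j)e^{-|j|s}$. Now \eqref{weyl} follows from
\[
\sum_je^{-|j|s+ij\lambda}=\sum_j\frac{2s}{s^2+(\lambda+2\pi j)^2},\qquad
\eta_k^2=\sum_{|j|<k}(k-|j|)r(j).
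\]

Finally, write $x=x(N/2)\ge\frac12$ and $m=m(x)$. By \eqref{picard}, $|A|\le e^{2|\lambda|\sqrt{xm}}$ and $|B|\le|\lambda|me^{2|\lambda|\sqrt{xm}}$. Hence \eqref{kernel} gives
\[
K_N(iy,iy)\le2me^{4y\sqrt{xm}}\le4xm\,e^{4y\sqrt{xm}}\le y^{-2}e^{8y\sqrt{xm}},
\]
which is \eqref{growth} by \eqref{xm}.
\end{proof}

We now rescale. Put $c_n=\eta_n^2/n$ and $h_n(t)=c_nh(nt)$. The objects associated with $h_n$ satisfy
\begin{gather*}
x_n(t)=\eta_n^{-2}x(nt),\qquad m_n(x_n(t))=\frac{c_n}{n}m(x(nt)),\qquad q_n(s)=\eta_n^{-2}q(s/n),\\
A_n(t,\lambda)=A(nt,\lambda/n),\qquad B_n(t,\lambda)=c_nB(nt,\lambda/n).
\end{gather*}
Let $\mu_n$ be the image of $n^2\eta_n^{-2}\mu$ under $\lambda\mapsto n\lambda$. The subspace $\mathcal T^n_N=\{Q(\cdot/n):Q\in\mathcal T_N\}$ of $L^2(\mu_n)$ has the reproducing kernel
\begin{equation}\label{Kn}
K^n_N(\lambda,\omega)=\frac{\eta_n^2}{n^2}K_N\Big(\frac\lambda n,\frac\omega n\Big)
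=\frac{B_n(t,\lambda)A_n(t,\bar\omega)-A_n(t,\lambda)B_n(t,\bar\omega)}{n\sin((\lambda-\bar\omega)/(2n))},\qquad t=\frac N{2n}.
\end{equation}

\begin{lemma}\label{scaling}
We have $\mu_n\to\mu_H$ vaguely. If $N=N(n)$ satisfies $\ell_N/(2n)\to\tau\in[0,\infty]$, then the following hold.
\begin{itemize}
\item[(1)] $\limsup N/(2n)\le\tau$.
\item[(2)] If $0<\tau<\infty$, then $K^n_N\to K^H_\tau$ locally uniformly on $\mathbb C^2$.
\item[(3)] If $0<\tau'<\tau$, then for large $n$ there are $N'\le N$ of the same parity as $N$ such that $\ell_{N'}/(2n)\to\tau'$.
\end{itemize}
\end{lemma}

\begin{proof}
Karamata's theorem gives $\sum_k\eta_k^2e^{-ks/n}\sim\Gamma(2H+1)s^{-2H-1}n\eta_n^2$. Hence $q_n(s)\to q_H(s)$ for all $s>0$, by \eqref{weyl}. Also $q_n(s)=2\int(s^2+\lambda^2)^{-1}\tilde\mu_n(d\lambda)$, where the $2\pi n$-periodic extension $\tilde\mu_n$ of $\mu_n$ is even. By \eqref{qH} and the continuity theorem for Stieltjes transforms, $\tilde\mu_n$, and hence $\mu_n$, converges vaguely to $\mu_H$.

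By Proposition \ref{kas}, $m_n\to m_H$ pointwise, and by monotonicity locally uniformly. Put $y_n=x_n(N/(2n))$. By \eqref{xm},
\begin{equation}\label{yn}
y_nm_n(y_n)=\frac{(\ell_N/(2n))^2}{4H(1-H)}.
\end{equation}
The function $ym_H(y)$ is continuous and strictly increasing, so \eqref{xmH} shows that $y_n\to x_H(\tau)\in[0,\infty]$.

(1) We may assume $\tau<\infty$. Take $\tau''>\tau$ and a partition $0=z_0<\dots<z_J=x_H(\tau'')$. By the Cauchy--Schwarz inequality, the length of a time interval is at most $(\int h_n^{-1}\int h_n)^{1/2}$, with both integrals over that interval. Hence, for large $n$,
\[
\frac N{2n}\le\sum_{j=1}^J\big((z_j-z_{j-1})(m_n(z_j)-m_n(z_{j-1}))\big)^{1/2}.
\]
Letting $n\to\infty$ and then refining the partition, we obtain the bound $\int_0^{x_H(\tau'')}\sqrt{m_H'(z)}\,dz=\tau''$. Now let $\tau''\downarrow\tau$.

(2) By induction on $k$, each coefficient $b_k$ in \eqref{picard} for $m_n$ converges locally uniformly to the one for $m_H$. The bound in \eqref{picard} and $y_n\to x_H(\tau)$ then give
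\[
(A_n,B_n)(N/(2n),\cdot)\to(A_H,B_H)(\tau,\cdot)
\]
locally uniformly on $\mathbb C$. The numerator in \eqref{Kn} is entire in $(\lambda,\bar\omega)$ and vanishes for $\lambda=\bar\omega$. By the maximum principle, its convergence persists after division by $\lambda-\bar\omega$.

(3) On a step $[k/(2n),(k+1)/(2n)]$, the increments of position and mass have product $(2n)^{-2}$. Suppose that a step starts at a bounded position and its position increment is at least $\varepsilon$. Its mass increment is then bounded below for large $n$, since $m_n\to m_H$ locally uniformly and $m_H$ is strictly increasing. This contradicts the value of the product. So the position increments of steps starting in a bounded set tend to zero uniformly. Let $N'$ be the least positive integer of the parity of $N$ with $x_n(N'/(2n))\ge x_H(\tau')$. Then $N'\le N$ for large $n$, and $x_n(N'/(2n))\to x_H(\tau')$. Apply \eqref{yn} to $N'$.
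\end{proof}

The inequality in (1) can be strict when $h$ oscillates. The same mechanism slows down long waves in a finely layered medium; see Backus \cite{Backus}.

We write $\|\cdot\|_n$ and $\|\cdot\|_H$ for the norms of $L^2(\mu_n)$ and $L^2(\mu_H)$. We say that continuous functions $F_n$ converge \emph{weakly} to $F$ if $F_n\to F$ locally uniformly on $\R$ and $\|F_n\|_n$ is bounded. Then $F\in L^2(\mu_H)$. We say that they converge \emph{strongly} if moreover $\|F_n\|_n\to\|F\|_H$. In that case, vague convergence gives $\lim_{b\to\infty}\limsup_n\int_{|\lambda|>b}|F_n|^2d\mu_n=0$. Truncation and the Cauchy--Schwarz inequality now show that
\begin{equation}\label{ws}
F_n\to F\text{ strongly and }Q_n\to Q\text{ weakly}\quad\Longrightarrow\quad
\langle F_n,Q_n\rangle_n\to\langle F,Q\rangle_H.
\end{equation}
Let $\Pi^n_N$ and $\Pi_\tau$ be the orthogonal projections onto $\mathcal T^n_N$ and $\mathcal L_\tau$.

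\begin{proposition}\label{proj}
If $\ell_N/(2n)\to\tau\in(0,\infty)$ and $F_n\to F$ strongly, then $\|\Pi^n_NF_n\|_n\to\|\Pi_\tau F\|_H$.
\end{proposition}

\begin{proof}
Consider a finite sum $Q=\sum_jd_jK^H_\tau(\cdot,\omega_j)\ne0$. By Lemma \ref{scaling}(2) and the reproducing property, $\sum_jd_jK^n_N(\cdot,\omega_j)\in\mathcal T^n_N$ converges strongly to $Q$. Hence \eqref{ws} gives
\[
\liminf\|\Pi^n_NF_n\|_n\ge|\langle F,Q\rangle_H|/\|Q\|_H.
\]
Such sums are dense in $\mathcal L_\tau$, so the lower limit is at least $\|\Pi_\tau F\|_H$.

For the upper limit, put $Q_n=\Pi^n_NF_n$ and pass to a subsequence along which $\|Q_n\|_n$ tends to its upper limit $b<\infty$. We have $|Q_n(\lambda)|\le\|Q_n\|_nK^n_N(\lambda,\lambda)^{1/2}$ on $\mathbb C$. By Montel's theorem, we may assume that $Q_n$ converges locally uniformly to an entire function $Q$. Passing to the limit in the Cauchy--Schwarz inequality, we get
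\[
\Big|\sum_j\bar d_jQ(\omega_j)\Big|\le b\,\Big\|\sum_jd_jK^H_\tau(\cdot,\omega_j)\Big\|_H
\]
for all finite sums. By the Riesz representation theorem, $Q\in\mathcal L_\tau$ and $\|Q\|_H\le b$. Thus \eqref{ws} yields
\[
b^2=\lim\langle F_n,Q_n\rangle_n=\langle F,Q\rangle_H\le b\,\|\Pi_\tau F\|_H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
(1) Take $n=N$ and a subsequence along which $\ell_N/N\to\kappa\in[0,\infty]$. Lemma \ref{scaling}(1) gives $\kappa\ge1$. Note that $1/\eff_N=K^N_N(0,0)$. If $\kappa<\infty$, this tends to $\kappa^{2-2H}/e_H$, by Lemma \ref{scaling}(2) and \eqref{Kvalues}. If $\kappa=\infty$, it tends to infinity, by Lemma \ref{scaling}(3) and $K^N_N(0,0)\ge K^N_{N'}(0,0)$. This proves (1).

(2) The map
\[
\eta_n^{-1}\xi_k\longmapsto\frac1n\exp\Big(\frac{i\lambda}{n}\Big(k-\frac{N+1}2\Big)\Big)
\]
extends to an isometry into $L^2(\mu_n)$ that sends the complex span of $\xi_1,\dots,\xi_N$ onto $\mathcal T^n_N$. In the limit we use the isometry
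\[
W^H_t\longmapsto g_t(\lambda)=\int_{-T_0/2}^{t-T_0/2}e^{i\lambda v}dv.
\]
For $a<\infty$, it sends the closed span of $\{W^H_s:-a\le s\le T_0+a\}$ onto $\mathcal L_\tau$, where $\tau=T_0/2+a=\lim\ell_N/(2n)$.

Let $F_n$ be the image of a finite real combination $\sum_jd_jS^n_{t_j}$. By convergence of Riemann sums, $F_n\to F=\sum_jd_jg_{t_j}$ locally uniformly. The convergence is strong because the covariances of $S^n$ converge. For $a<\infty$, Proposition \ref{proj} gives
\begin{equation}\label{varconv}
\Var\Big(\sum_jd_j\E[S^n_{t_j}\mid\xi_1,\dots,\xi_N]\Big)\to\Var\Big(\sum_jd_j\E[W^H_{t_j}\mid\mathcal G_a]\Big).
\end{equation}
For $a=\infty$, choose a finite $\tau'$ with $F\in\mathcal L_{\tau'}$, and choose $N'$ as in Lemma \ref{scaling}(3). Then
\[
\|\Pi^n_{N'}F_n\|_n\le\|\Pi^n_NF_n\|_n\le\|F_n\|_n,
\]
and both outer terms tend to $\|F\|_H$. So \eqref{varconv} holds in this case too.

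By polarization, the covariances of the predictors converge. The covariance of $S^n_t$ with a predictor equals the covariance of the two predictors. All variables are centered and jointly Gaussian, so the assertion follows.
\end{proof}

\section{Growth of $\ell_N$}
We finally show which limits occur. Let
\[
r_0(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big)
\]
be the covariance of fractional Gaussian noise. Recall that $\xi$ is purely nondeterministic exactly when it has a spectral density with integrable logarithm.

\begin{theorem}\label{examples}
\begin{itemize}
\item[(1)] Assume \eqref{V}, and let $f$ be the density of the absolutely continuous part of $\mu$. If $\log f$ is integrable and $f(\lambda)\ge c|\lambda|\,\eta^2_{[1/|\lambda|]}$ a.e.\ near zero, then $\ell_N/N\to1$.
\item[(2)] For every $H\in(\frac12,1)$ and $\kappa\in(1,\infty)$, there is a sequence satisfying \eqref{M}, whose spectral density vanishes on an arc, such that $\ell_N/N\to\kappa$.
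\item[(3)] For every $H\in(\frac12,1)$ and $\varepsilon>0$, there is a purely nondeterministic sequence satisfying \eqref{M}, whose spectral density is smooth and positive away from zero, such that
\[
\sup_{k\ge0}\Big|\frac{r(k)}{r_0(k)}-1\Big|\le\varepsilon
\qquad\text{and}\qquad \ell_N\ge cN\sqrt{\log N}\quad\text{for all large }N.
\]
\end{itemize}
\end{theorem}

Part (1) covers fractional Gaussian noise and the invertible FARIMA models. For these, with $H>\frac12$, the model \eqref{limit} gives the correct limit of $\Psi_n$. For the sequence in (3), Corollary \ref{iff}(2) shows that ruin is asymptotically predictable without error, however small $T_0$ and however large $T$ may be.

Through Theorem \ref{gauss}(1), parts (1) and (2) are statements on the Christoffel function $v_N$. They are close to results of Adenstedt \cite{Adenstedt}, M\'at\'e, Nevai and Totik \cite{MNT}, and Danka and Totik \cite{DT}, and we give short direct proofs. The intervals used for (3) are modeled on those in Beurling's gap theorem; see Koosis \cite{Koosis}.

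For $0<y\le1$, let $\varpi_y$ be the harmonic measure of the unit disc at $e^{-y}$. Its density on $[-\pi,\pi)$ is bounded above and below by constant multiples of $y/(y^2+\lambda^2)$. For a smooth $2\pi$-periodic function $V$, put
\begin{equation}\label{Lambda}
\Lambda V(\lambda)=\frac1\pi\int_0^\pi\frac{2V(\lambda)-V(\lambda+t)-V(\lambda-t)}{4\sin^2(t/2)}\,dt.
\end{equation}
This operator multiplies the $k$-th Fourier coefficient by $|k|$. The next lemma is the standard discretization of a logarithmic potential.

\begin{lemma}\label{atom}
Let $N\ge2$, let $V$ be real, smooth and $2\pi$-periodic, and suppose that $\rho=\frac{N-1}{2\pi}-\frac1\pi\Lambda V$ satisfies $0\le\rho\le N^2$. Then there is a polynomial $P$ of degree $N-1$ such that, with an absolute constant $C$,
\[
|P(e^{i\lambda})|\le N^Ce^{V(\lambda)}\quad(\lambda\in\R),\qquad
|P(e^{-y})|\ge N^{-C}\exp\int V\,d\varpi_y\quad(1/N\le y\le1).
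\]
\end{lemma}

\begin{proof}
The density $\rho$ has total mass $N-1$. Cut the circle into $N-1$ arcs of mass one and choose a point $\vartheta_k$ in each. Let $\bar V$ be the mean of $V$, and put $P(z)=e^{\bar V}\prod_k(z-e^{i\vartheta_k})$. Comparison of Fourier coefficients shows that
\[
\bar V+\int\log|z-e^{i\vartheta}|\,\rho(\vartheta)\,d\vartheta\qquad(|z|\le1)
\]
is the harmonic extension of $V$. Put $g_z(\vartheta)=\max(\log|z-e^{i\vartheta}|,-2\log N)$. The difference between $\sum_kg_z(\vartheta_k)$ and $\int g_z\rho$ is bounded by the total variation of $g_z$, which is at most $C\log N$. For $|z|=1$, the truncation increases the sum, and it increases the integral by at most $C$ since $\rho\le N^2$. This gives the upper bound. For $z=e^{-y}$ there is no truncation, and the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{examples}]
(1) The function $g(\lambda)=|\lambda|\eta^2_{[1/|\lambda|]}$ is regularly varying at zero. By Potter's bounds, there is $\delta>0$ such that
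\[
\log\frac{f(\lambda)}{g(y)}\ge-C-C\Big|\log\frac{|\lambda|}{y}\Big|\qquad(0<y\le\delta,\ \text{a.e. }|\lambda|\le\delta).
\]
The $\varpi_y$-integral of the right side is bounded uniformly in $y$. The $\varpi_y$-integral of $|\log(f/g(y))|$ over $|\lambda|>\delta$ is $O(y\log(1/y))$. Hence $\exp\int\log f\,d\varpi_y\ge cg(y)$ for small $y$. For every polynomial $P$, subharmonicity and Jensen's inequality give
\[
|P(e^{-y})|^2\exp\int\log f\,d\varpi_y\le\int|P|^2f\,d\varpi_y\lesssim\frac1y\int|P|^2d\mu.
\]
Thus $K_N(iy,iy)\lesssim e^{Ny}/(yg(y))$. Taking $y=s/N$, we obtain
\[
\limsup_{N\to\infty}K^N_N(is,is)\le Ce^ss^{2H-2}\qquad(s>0),
\]
with $C$ independent of $s$. Suppose that $\limsup\ell_N/N>1$. Then Lemma \ref{scaling}(2) and (3) yield $K^H_{\tau'}(is,is)\le Ce^ss^{2H-2}$ for some $\tau'>\frac12$ and all $s>0$. This contradicts \eqref{Kvalues}.

(2) Let $\mu^\circ$ be the probability measure on $(-\pi,\pi)$ with density proportional to
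\[
|\vartheta|^{1-2H}\exp\big(-(\pi^2-\vartheta^2)^{-1/2}\big),
\]
and let $\mu$ be its image under the map $\vartheta\mapsto\lambda\in(-\pi,\pi)$ given by $\sin(\lambda/2)=\kappa^{-1}\sin(\vartheta/2)$. We mark the quantities belonging to $\mu^\circ$ with a circle.

Both densities have the form $|\lambda|^{1-2H}$ times a function in $C_c^\infty(\R)$, because the exponential factor vanishes to infinite order at the endpoints. The values at zero of these two smooth functions have ratio $\kappa^{2-2H}$. Therefore
\[
r^\circ(k)\sim ck^{2H-2},\qquad r(k)\sim\kappa^{2-2H}r^\circ(k),\qquad
\eta_N^2\sim\kappa^{2-2H}(\eta_N^\circ)^2.
\]
By part (1) and Theorem \ref{gauss}(1), $\eff_N^\circ\to e_H$.

Now $v_N=\min\{\int|Q|^2d\mu:Q\in\mathcal T_N,\ Q(0)=1\}$, and by symmetry the minimizer is even. For odd $N$, the even elements of $\mathcal T_N$ are the polynomials in $\sin^2(\lambda/2)$ of degree at most $(N-1)/2$. The change of variable preserves this class, so $v_N=v_N^\circ$. Hence $\eff_N\to\kappa^{2H-2}e_H$ along odd $N$. Theorem \ref{gauss}(1) and the monotonicity of $\ell_N$ give $\ell_N/N\to\kappa$.

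(3) Put $D=2-2H\in(0,1)$. The spectral density of fractional Gaussian noise is
\[
f_0(\lambda)=c\,|1-e^{i\lambda}|^2\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-2H}.
\]
It is smooth and positive for $0<|\lambda|\le\pi$, its logarithm is integrable, and $f_0(\lambda)+|\lambda f_0'(\lambda)|\lesssim|\lambda|^{D-1}$. Put
\[
\lambda_j=2^{-j},\qquad\delta_j=j^{-1/4},\qquad w_j=\delta_j\lambda_j\qquad(j\ge j_0),
\]
with $j_0$ so large that the intervals $[\lambda_j-2w_j,\lambda_j+2w_j]$ are disjoint. Take $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and define
\[
f(\lambda)=f_0(\lambda)\Big(1-\sum_{j\ge j_0}\big(1-e^{-2\lambda_j^{-1/2}}\big)\chi\Big(\frac{|\lambda|-\lambda_j}{w_j}\Big)\Big).
\]
Then $f$ is smooth and positive away from zero, and $\int|\log(f/f_0)|\lesssim\sum_jw_j\lambda_j^{-1/2}<\infty$. Let $\xi$ have the spectral density $f/\int f$. This sequence is purely nondeterministic.

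We first check the covariance. The $j$-th term of $f_0-f$ has integral at most $C\lambda_j^{D-1}w_j$ and total variation at most $C\lambda_j^{D-1}$. Hence, for $k\ge1$,
\[
k^D\Big|\int e^{ik\lambda}(f_0-f)\,d\lambda\Big|
\lesssim\sum_{j\ge j_0}\delta_j^{1-D}\min\big((kw_j)^D,(kw_j)^{D-1}\big).
\]
Since $w_{j+1}\le w_j/2$, the sum of the minima is bounded uniformly in $k$. The right side is therefore at most $C\delta_{j_0}^{1-D}$. It also tends to zero as $k\to\infty$, because each term does and $\delta_j\to0$. Moreover $1-\int f\lesssim\lambda_{j_0}^D$, while $r_0(k)>0$ for all $k$ and $r_0(k)\sim H(2H-1)k^{-D}$. Thus \eqref{M} holds, and the relative error is at most $\varepsilon$ once $j_0$ is large enough.

We now bound $\ell_N$ from below. For large $N$, put
\[
y=N^{-5/6},\qquad J_N=\{j:y\le\lambda_j\le N^{-2/3}\},\qquad
V(\lambda)=N\sum_{j\in J_N}w_j\,\zeta\Big(\frac{\lambda-\lambda_j}{w_j}\Big),
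\]
extended periodically, where $\zeta\in C_c^\infty(-1,1)$ is nonzero and $0\le\zeta\le1$. Both the elements of $J_N$ and their number are of order $\log N$.

Let $V_j$ be the $j$-th term of $V$. For $V_j$, the numerator in \eqref{Lambda} is bounded by $CN\|\zeta\|_{C^2}\min(t^2/w_j,w_j)$, so $|\Lambda V_j|\le CN\|\zeta\|_{C^2}$. Also $\Lambda V_j\le0$ outside the support of $V_j$, and these supports are disjoint. If we fix $\zeta$ with small enough $C^2$ norm, then
\[
-CN\log N\le\Lambda V\le\frac{N-1}{2}.
\]
So Lemma \ref{atom} applies for large $N$ and provides a polynomial $P$.

On the support of $V_j$ we have $V\le N\lambda_j\le\lambda_j^{-1/2}$. Hence $e^{2V}f\le f_0$ everywhere, and $\int|P|^2d\mu\le N^C$. On the other hand, since $\lambda_j\ge y$ for $j\in J_N$,
\[
\int V\,d\varpi_y\ge cNy\sum_{j\in J_N}\frac{w_j^2}{\lambda_j^2}
=cNy\sum_{j\in J_N}j^{-1/2}\ge cNy\sqrt{\log N}.
\]
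The reproducing property gives $|P(e^{-y})|^2\le K_N(iy,iy)\int|P|^2d\mu$. Taking logarithms and using \eqref{growth}, we obtain
\[
cNy\sqrt{\log N}\le C\log N+Cy\,\ell_N.
\]
Since $Ny=N^{1/6}$, the term $C\log N$ is negligible, and $\ell_N\ge cN\sqrt{\log N}$ for large $N$.
\end{proof}

\end{document}
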